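# On the Failure of Robust Finite-Time Stabilization of the Infinite String by the Pointwise Twisting Controller

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the wave equation closed by the pointwise twisting law, $v_{tt}-v_{xx}+k_1\operatorname{sgn}v_t+k_2\operatorname{sgn}v\ni d$. For all gains $k_2>k_1>0$ and every $\delta>0$, we show that on the line or half-line there are a measurable disturbance with $|d(t,x)|\le\delta$ and a solution that never reaches zero. The initial state is explicit, compactly supported and arbitrarily small in $H^2\times H^1$. On a finite string the same solution survives until it reaches the far end, which rules out any robust settling-time bound tending to zero with the data. For $d=0$, these data admit no strong solution.

**Keywords:** Finite-Time Stability, Second-Order Sliding Modes, Twisting Algorithm, Wave Equation, Robust Stabilization.

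## 1 Introduction

The twisting algorithm is the basic second-order sliding-mode controller. Consider $\ddot y+k_1\operatorname{sgn}\dot y+k_2\operatorname{sgn}y\ni d$ with $|d|\le\delta$. If
$$k_1>\delta,\qquad k_2>k_1+\delta, \tag{1}$$
every solution vanishes after a time at most $C(|\dot y(0)|+|y(0)|^{1/2})$, cf. [9, 10]. One would like to know whether this remains true when the controller acts at each point of a string:
$$v_{tt}-v_{xx}+k_1\operatorname{sgn}v_t+k_2\operatorname{sgn}v\ni d. \tag{2}$$
Labbadi, Roman and Chitour [8] obtain strong solutions and robust fixed-time convergence for first-order sliding laws by means of maximal monotone operators. The term $\operatorname{sgn}v$ places (2) outside that theory, and they leave its well-posedness and convergence as an open problem.

Three lines of work are close to (2). The first concerns distributed twisting with the functional sign $v/\|v\|_{L^2}$ [11]. That feedback is nonlocal, and our results do not apply to it.

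The second concerns dry friction, $k_2=0$, where the string may stop away from zero [2, 4]. Haraux [6, 7] recently showed that it cannot stop if its initial slope or velocity is unbounded. His argument only uses the boundedness of the force, so it also applies to (2), but it gives no obstruction to extinction for Lipschitz data.

The third concerns the signum-Gordon equation, $k_1=0$, whose self-similar solutions [1] suggested the form of one of our building blocks.

In the present paper we show that no choice of gains makes (2) robustly finite-time stable on the infinite string, even for small, regular, compactly supported data. We deduce that on a finite string the robust settling time does not tend to zero with the data. We also show that strong solutions need not exist.

The mechanism is as follows. A thin spike of velocity travelling along a characteristic loses height through friction. Suppose that the sign of $v$ beneath it alternates rapidly, with mean $k_1/k_2$. Then the position relay cancels the friction on negative spikes, and any small disturbance can make them grow. This averaging is the classical effect of a dither [12]. The main point is that the closed loop can produce the dither itself, and can use it to rebuild, at a smaller width, the waves needed to produce it again.

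Section 2 contains the notations and two standard lemmas. Section 3 states the main results, Section 4 proves them, and Section 5 lists what remains open.

## 2 Notations and Preliminaries

The sign is set-valued, with $\operatorname{sgn}0=[-1,1]$. Throughout, $k_2>k_1>0$. Decreasing $\delta$ only strengthens our results, so we assume $0<\delta\le k_1$. We set
$$\alpha=k_2+k_1,\qquad \beta=k_2-k_1,\qquad K=\alpha+\delta,\qquad P=4\alpha .$$

**Definition 1.** A *solution* is a function $v$, Lipschitz on bounded sets, such that the distribution $F=v_{tt}-v_{xx}$ belongs to $L^\infty$ and (2) holds almost everywhere. It is *admissible* if $|d|\le\delta$ and *undisturbed* if $d=0$. On $\mathbb R_+\times I$, where $I$ is an interval, we impose $v=0$ at the finite ends of $I$. The solution is *strong* if $(v,v_t)(t)\in H^2(I)\times H^1(I)$ for every $t$.

We use the characteristic coordinates and derivatives
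$$\xi=\tfrac12(t-x),\qquad \eta=\tfrac12(t+x),\qquad p=v_\xi,\qquad q=v_\eta .$$
Then $p+q=2v_t$ and $p_\eta=q_\xi=F$. Admissible solutions satisfy $|F|\le K$. Where $v>0$, we have $F=-\alpha+d$ if $p+q>0$ and $F=-\beta+d$ if $p+q<0$.

On a rectangle $[\xi_0,\xi_0+w]\times[\eta_0,\eta_1]$, we regard $\eta$ as time. We call $w$ the *width*, $g=v(\xi_0,\cdot)$ the *input*, $v(\xi_0+w,\cdot)$ the *output*, and $p(\cdot,\eta)$ the *profile* at time $\eta$. Note that
$$|v-g|\le w\sup|p|,\qquad |q-g'|\le Kw. \tag{3}$$
Solutions which agree on a common characteristic side can be glued.

The classes of admissible and undisturbed solutions are invariant under translations, under $v\mapsto -v$, and under the scaling
$$v\mapsto\lambda^2v(\xi/\lambda,\eta/\lambda), \tag{4}$$
which multiplies widths, times and profiles by $\lambda>0$. Since $\delta\le k_1$, admissible solutions satisfy
$$\partial_t\big(\tfrac12v_t^2+\tfrac12v_x^2+k_2|v|\big)-\partial_x(v_tv_x)\le0. \tag{5}$$
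Hence a solution whose state vanishes on the base of a backward light cone vanishes in that cone.

Let $WF$ denote the solution of $u_{tt}-u_{xx}=F$ on the line with zero Cauchy data. The next lemma uses the usual compactness and monotonicity argument, cf. [3].

**Lemma 1.** *Let $D\subset\{t>0\}$ be measurable and $d\in L^\infty(D)$. Let $v^0$ be Lipschitz on bounded sets, with $v^0_{tt}-v^0_{xx}$ bounded and zero on $D$.*

1. *There is $F\in L^\infty$, vanishing outside $D$, such that $v=v^0+WF$ satisfies (2) a.e. in $D$.*
2. *Let $v^n=v^{0,n}+WF^n$ be as in item 1, with the same $D$ and $d$, and let $v^{0,n}\to v^0$ in $W^{1,\infty}_{\rm loc}$. Then a subsequence converges locally uniformly to a function $v$ as in item 1.*

*Proof.* Put $\operatorname{sgn}_n(y)=\max(-1,\min(1,ny))$, and let $j_n$ be its primitive vanishing at $0$. For item 1, Picard iteration gives $v^n=v^0+WF^n$ with
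$$F^n=1_D(d-k_1a^n-k_2b^n),\qquad a^n=\operatorname{sgn}_n v^n_t,\qquad b^n=\operatorname{sgn}_n v^n.$$
For item 2, let $a^n,b^n$ be the selections in (2), and take $j_n=|\cdot|$.

Along a subsequence, $a^n,b^n,F^n$ converge weak-$*$ to $a,b,F$. Moreover $v^n\to v=v^0+WF$ locally uniformly and weak-$*$ in $W^{1,\infty}_{\rm loc}$. Thus, on $D$, we have $b\in\operatorname{sgn}v$ and
$$b^nv^n_t=\partial_tj_n(v^n)\rightharpoonup\partial_t|v|=bv_t .$$

Let $\mathcal C$ be a backward light cone. By the linear energy identity, $F\mapsto\iint_{\mathcal C}F\,(WF)_t$ is a nonnegative bounded quadratic form on $L^2(\mathcal C)$, so it is weakly lower semicontinuous. Since $a^nv^n_t\ge|v^n_t|-1/n$, it follows that
$$\iint_{\mathcal C\cap D}|v_t|\le\limsup_n\iint_{\mathcal C\cap D}a^nv^n_t\le\iint_{\mathcal C\cap D}av_t .$$
As $|a|\le1$, this gives $a\in\operatorname{sgn}v_t$. ∎

In particular, a solution exists on a rectangle for every Lipschitz input, bounded initial profile and bounded disturbance. The construction preserves odd symmetries, so it also covers Dirichlet conditions.

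For bounded measurable $q$ and $f$, the scalar inclusion $p'+k_1\operatorname{sgn}(p+q)\ni f$ has a solution for every initial value [5]. It is unique by the following lemma.

**Lemma 2.** *Let $p'+k_1\operatorname{sgn}(p+q)\ni f$ and $\bar p'+k_1\operatorname{sgn}(\bar p+\bar q)\ni\bar f$ on $[\eta_0,\eta_1]$. If $|q-\bar q|\le\epsilon$ and $|\int_{\eta_0}^\eta(f-\bar f)|\le\epsilon$ for all $\eta$, then*
$$|p-\bar p|\le|p(\eta_0)-\bar p(\eta_0)|+3\epsilon .$$

*Proof.* Set $z=p-\bar p-\int_{\eta_0}^\eta(f-\bar f)$. Where $z>2\epsilon$, we have $p+q>\bar p+\bar q$, so $z'\le0$. Likewise $z'\ge0$ where $z<-2\epsilon$. ∎

## 3 Main results

We consider a string $I=(L_-,L_+)$, where $-\infty\le L_-<-r<0<L_+\le+\infty$. It is released at rest from a position $v_0\in W^{2,\infty}(I)$ with compact support in $I$ and
$$v_0(x)=\tfrac{\beta}{4}x^2\ \text{ on }[-r,0],\qquad v_0(x)=0\ \text{ for }x\ge0 . \tag{6}$$

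For an example, let $V$ equal $x^2$ on $[-1,0]$, $2-(x+2)^2$ on $[-3,-1]$, $(x+4)^2$ on $[-4,-3]$, and zero elsewhere. If $L_-<-4r$, one may take
$$v_0(x)=\tfrac\beta4r^2V(x/r),\qquad \|v_0'\|_\infty=\tfrac{\beta r}2,\qquad \|v_0''\|_{L^2}=\beta\sqrt r . \tag{7}$$

### 3.1 Finite-time convergence

**Main Theorem 1.** *Let $k_2>k_1>0$, $\delta>0$ and $L_+=+\infty$, and let $v_0$ satisfy (6). There are a measurable disturbance $d(t,x)$ and a global solution of (2) with initial state $(v_0,0)$ such that:*

- *$|d|\le\delta$, and $d$ vanishes outside a set of area at most $\delta$;*
- *for every $t\ge0$, the state $(v,v_t)(t,\cdot)$ is not identically zero on $(t-r,t)$.*

**Main Theorem 2.** *Let $k_2>k_1>0$, $\delta>0$ and $0<\epsilon<L<\infty$. On the Dirichlet string $(0,L)$ there is a global solution of (2), with $|d|\le\delta$, $\|v(0)\|_{H^2}\le\epsilon$ and $v_t(0)=0$, whose state is nonzero at every time $t<L-\epsilon$.*

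**Remark 1.** Both theorems include all gains satisfying (1). The disturbance depends on $x$, and it belongs to $L^1\cap L^\infty(0,T;L^2(I))$ for every $T$, as required for weak solutions in [8]. We do not assert that the disturbed problem has a unique solution. Robust finite-time stability of an inclusion concerns all its solutions.

### 3.2 Strong solutions

**Main Theorem 3.** *Let $k_2>k_1>0$ and $d=0$, and let $v_0$ satisfy (6). Solutions with initial state $(v_0,0)$ exist, and each of them satisfies $v(t)\notin H^2(I)$ for $0<t<r/2$. In particular, there is no strong solution.*

## 4 Proof of the main results

### 4.1 Three building blocks

The first block absorbs an increasing input exactly. For $\lambda>0$, define
$$q_\lambda(\eta)=\begin{cases}k_1\lambda+\alpha\eta,&0\le\eta\le k_2\lambda/\alpha,\\ \beta\lambda,&\eta>k_2\lambda/\alpha.\end{cases}$$
Thus $\min(k_1,\beta)\lambda\le q_\lambda\le\alpha\lambda$.

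**Lemma 3.** *There is $\gamma_0\in(0,\min(k_1,\beta))$, depending only on $k_1,k_2,\delta$, with the following property. Let $g(0)=0$ and $|g'-q_\lambda|\le\gamma_0\lambda$ on $[0,\ell]$. Then there is an admissible solution on $[0,\lambda]\times[0,\ell]$ with input $g$, zero initial profile and zero output, such that $p\le-\beta\eta/4$ for $\eta\ge2\lambda$.*

*Proof.* By (4), take $\lambda=1$, and put $\eta_1=k_2/\alpha<1$. For $\eta\le\eta_1$, set
$$\Omega=\frac1{2\alpha}\Big[(k_1+\alpha\eta-\alpha\xi)_+^2-(k_1-\alpha\xi)_+^2\Big].$$
Here $\Omega_\xi+\Omega_\eta=(k_1-\alpha\xi)_+\ge0$. Also, $\Omega_{\xi\eta}$ equals $-\alpha$ where $\Omega>0$ and zero elsewhere.

For $\eta>\eta_1$, set $\Omega=\Omega(\xi,\eta_1)+\beta(\eta-\eta_1)(1-\xi)$. Then $\Omega_{\xi\eta}=-\beta$ and
$$\Omega_\xi=-\min\{k_2,\alpha(1-\xi)\}-\beta(\eta-\eta_1),$$
$$\Omega_\xi+\Omega_\eta\le-k_1(1-\xi)-\beta(\eta-\eta_1).$$
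Therefore $\Omega$ is an undisturbed solution with zero output and $\Omega_\eta(0,\cdot)=q_1$.

On the strip $\xi\le\xi_0:=k_1/(2\alpha)$, these formulas give $\Omega\ge c\eta$ and $|\Omega_\xi+\Omega_\eta|\ge c(1+\eta)$ for some $c>0$. Put
$$v=\Omega+\big(g(\eta)-\Omega(0,\eta)\big)(1-\xi/\xi_0)_+ .$$
The added term changes $v$, $p$, $q$ and $F$ by at most $\gamma_0\eta$, $\gamma_0\eta/\xi_0$, $\gamma_0$ and $\gamma_0/\xi_0$, respectively. For small $\gamma_0$, the signs of $v$ and $p+q$ are unchanged, the change in $F$ is at most $\delta$, and the bound on $p$ holds. ∎

The second block is the shape of a thin self-similar wave with compact support.

**Lemma 4.** *For every integer $N\ge2$ there are $Z>1$ and $f\in C^1(\mathbb R)$, supported in $[-1,Z]$, such that $f'$ is absolutely continuous, $zf''$ is bounded, and $-\alpha\le f'\le2\alpha/N$. Moreover, a.e. in $(-1,Z)$ we have $ff'\ne0$ and*
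$$\big|Nzf''-f'+k_1\operatorname{sgn}f'+k_2\operatorname{sgn}f\big|\le2\alpha/N. \tag{8}$$

*Proof.* On $[-1,1]$, take $f(-1)=0$ and $f'=-\alpha(1-|z|^{1/N})$. The left side of (8) vanishes there, $f'(1)=0$, and $f(1)=-2\alpha/(N+1)$.

For $z\ge z_0:=1$, put $f=\phi/N$, where $z\phi''=-k_1\operatorname{sgn}\phi'-k_2\operatorname{sgn}\phi$. We construct $\phi$ from one extremum $z_n$ to the next.

First $|\phi|$ decreases, with $|\phi'|=\beta\log(z/z_n)$, until it vanishes at a point $z_ne^{u_n}$. Then $\phi$ changes sign and $|\phi'|=\alpha\log(z_{n+1}/z)$, where $z_{n+1}=z_ne^{(1+\beta/\alpha)u_n}$. Integration gives
$$\frac{\beta u_n^2}{2}\le\frac{|\phi(z_n)|}{z_n},\qquad \frac{|\phi(z_{n+1})|}{z_{n+1}}\le\frac{\beta^2u_n^2}{2\alpha}.$$
Hence $u_{n+1}\le\sqrt{\beta/\alpha}\,u_n$. Thus $z_n$ increases to a finite limit $Z$, at which $\phi$ and $\phi'$ tend to zero. Finally, $|\phi(1)|\le2\alpha$ gives $|\phi'|\le\beta u_0\le2\alpha$, which proves (8) and the bounds on $f'$. ∎

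The third block uses the end of a positive input to reach a prescribed profile exactly.

**Lemma 5.** *Let $Q>0$ and $\tau_0=Q/(4K)$. The following holds for all $w$ below a threshold depending only on $Q,k_1,k_2,\delta$. Let $g$ be Lipschitz on $[T-\tau_0,T]$, with $g'\le-Q$ and $g(T)=0$. Let $p_0,\pi$ be measurable on $[0,w]$, with*
$$-P\le\pi\le Q/4,\qquad |p_0-\pi-\beta\tau_0|\le\delta\tau_0/4 .$$
*Then an admissible solution on $[0,w]\times[T-\tau_0,T]$ has input $g$, initial profile $p_0$ and final profile $\pi$.*

*Proof.* Any function with input $g$, final profile $\pi$ and $|v_{\xi\eta}|\le K$ satisfies $|p-\pi|\le Q/4$. For small $w$, (3) therefore gives
$$p+q<0,\qquad v\ge Q(T-\eta)-w(P+Q). \tag{9}$$

On the second half of the time interval, solve
$$v=g(\eta)+\int_0^\xi\pi-\int_0^\xi\!\!\int_\eta^TF,\qquad F\in k_1-k_2\operatorname{sgn}v .$$
A solution is obtained by replacing $\operatorname{sgn}$ with $\operatorname{sgn}_n$, using Picard iteration, and passing to a uniformly convergent subsequence. By (9), it is an undisturbed solution of (2). Its profile $p_1$ at $T-\tau_0/2$ satisfies
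$$|p_1-\pi-\beta\tau_0/2|\le2k_2w(P+Q)/Q\le\delta\tau_0/4 .$$

On the first half, interpolate $p$ linearly in $\eta$ between $p_0$ and $p_1$. Then $|F+\beta|\le\delta$. For small $w$, (9) gives $v>0$ and $p+q<0$ there, so this part is admissible too. ∎

### 4.2 Delayed pulses

We next construct a wave whose output is exactly zero for one unit of time and then takes a prescribed sign. The duration of this pulse does not depend on the width.

**Proposition 1.** *For every $\theta>0$ there is $s\in(0,\theta]$, with $1/s\in\mathbb N$, having the following property. For each $\varsigma\in\{-1,1\}$ and all sufficiently small $w$, there is an admissible solution on $[0,w]\times[-1,s]$ with zero input such that:*

- *its output $g$ satisfies $g=0$ on $[-1,0]$ and $\varsigma g>0$ on $(0,s]$;*
- *$-P\le p\le\theta$ at all times, and $|p(\cdot,s)|\le\theta$.*

*Proof.* Set
$$\rho=\min\Big\{\frac12,\frac\theta{3K}\Big\},\qquad \kappa=\frac\delta{4\alpha},\qquad \gamma=\min\Big\{\frac\delta{8\alpha},\frac{\gamma_0\kappa}K\Big\}.$$
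Choose $N\ge2$ with $2\alpha/N\le\min(\delta/8,\theta/4)$. Take $f,Z$ from Lemma 4, and put $R=3^NZ$.

*Step 1: the delay.* For small $\mu>0$, $-2\le\eta\le-\rho$ and $|\xi|\le\mu R$, define
$$v=\mu\tau^{N+1}f(z),\qquad \tau=\xi-\eta,\qquad z=\frac{\xi}{\mu\tau^N}.$$
Since $\rho/2\le\tau\le3$, this function extends by zero to all $\xi$. Direct differentiation gives
$$q=-\mu\tau^N\big((N+1)f-Nzf'\big),\qquad p+q=\tau f',\qquad F=Nzf''-f'+O(\mu).$$
By (8), $v$ is admissible for small $\mu$. It satisfies $-P\le p\le\theta$ and $|p(\cdot,-\rho)|\le2K\rho$. Consequently, any admissible continuation satisfies $|p|\le\theta$ for $-\rho\le\eta\le0$.

*Step 2: the induction hypothesis.* We enlarge the support until it reaches beyond $\mu R$. At stage $j$ we have a time $\eta_j\in[-\rho,0)$, an interval $J_j=[X_-,X_j]$, a measurable set $G_j\subset J_j$, a function $F_j$ on $G_j$ and a constant $c_j>0$. None of them depends on $\mu$. For all small $\mu$, the solution is defined up to $\eta_j$ and satisfies:

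**(a)** $v=0$ for $\xi\le-\mu R$ and for $\xi\ge\mu\max(R,X_j)$, and $v(\cdot,\eta_j)=0$ outside $\mu J_j$.

**(b)** For a.e. $X\in G_j$, at the point $(\mu X,\eta_j)$,
$$|v|\ge c_j\mu,\qquad |p|\ge c_j,\qquad F_j(X)=-k_1\operatorname{sgn}p-k_2\operatorname{sgn}v .$$

**(c)** $|J_j\setminus G_j|\le\gamma|J_j|$, and $B_j:=\int_{G_j}F_j$ satisfies $|B_j|\le\delta|J_j|/4$.

To start, take $\eta_0=-\rho$ and let $J_0$ be slightly larger than $[-\rho^N,Z\rho^N]$ at both ends. Choose a compact set $G_0\subset\{X:(ff')(X/\rho^N)\ne0\}$ with $|J_0\setminus G_0|\le\gamma|J_0|$. Then (a) holds for small $\mu$.

At $(\mu X,\eta_0)$, the functions $v/\mu$ and $p$ converge uniformly to $\rho^{N+1}f(X/\rho^N)$ and $\rho f'(X/\rho^N)$, which gives (b). Since $\int(Nzf''-f')\,dz=0$, inequality (8) gives $|B_0|\le(2\alpha/N+\alpha\gamma)|J_0|$, and (c) follows.

*Step 3: a pulse at the edge of the support.* Put $\lambda=\mu\kappa|J_j|$, and fix $\ell\in(0,-\eta_j)$ with $K\ell\max(1,|J_j|)\le c_j/2$. Let $\varsigma'$ be either sign. By Lemma 1, continue the solution on $\mu J_j\times[\eta_j,\eta_j+\ell]$ with zero input and
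$$d=\frac{\varsigma' q_\lambda(\eta-\eta_j)/\mu-B_j}{|G_j|}\,1_{\mu G_j}(\xi).$$
Since $|G_j|\ge|J_j|/2$, we have $|d|\le2(\alpha\kappa+\delta/4)=\delta$.

On this rectangle, $|q|\le K\mu|J_j|$ and $|p_\eta|\le K$. Hence, for small $\mu$, we still have $|v|\ge c_j\mu/2$ and $|p|\ge c_j/2>|q|$ on $\mu G_j$. The signs there do not change, so $F=F_j+d$. Integrating $q_\xi=F$, we find that the output $g$ satisfies
$$g(\eta_j)=0,\qquad |g'-\varsigma' q_\lambda(\cdot-\eta_j)|\le K\gamma\mu|J_j|\le\gamma_0\lambda. \tag{10}$$
In particular, $\varsigma' g'>0$.

*Step 4: iteration.* If $X_j<R$, choose $\varsigma'$ so that $\varsigma' B_j\ge0$. By (10), we can attach the solution of Lemma 3, multiplied by $\varsigma'$, on $[\mu X_j,\mu X_j+\lambda]$. Extend by zero on both sides, and set
$$\eta_{j+1}=\eta_j+\ell,\qquad X_{j+1}=X_j+\kappa|J_j|,$$
$$G_{j+1}=G_j\cup\big(X_j,\;X_j+(1-\gamma)\kappa|J_j|\big).$$
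At time $\eta_{j+1}$, the attached solution has $\varsigma' p\le-\beta\ell/4$ and zero output. On the new part of $G_{j+1}$ it therefore has $\varsigma' v\ge\beta\ell\gamma\lambda/4$, and $F_{j+1}=-\varsigma'\beta$. Thus (a) and (b) hold. Property (c) follows from $|B_{j+1}|\le\max(|B_j|,\beta\kappa|J_j|)$.

Since $|J_{j+1}|=(1+\kappa)|J_j|$, we reach $X_j\ge R$ after a number of stages independent of $\mu$. By (a), the solution then vanishes on $\xi=\mu X_j$ up to time $\eta_j$. Apply Step 3 once more, with $\varsigma'=\varsigma$, and choose $s\le\min(\ell,\theta)$ with $1/s\in\mathbb N$. The restriction to $[-\mu R,\mu X_j]\times[\eta_j-1,\eta_j+s]$ is, after translation, the required solution. ∎

### 4.3 Regeneration

Consider the following property of the undisturbed equation.

**(E)** *For every $\ell>0$ there is $\sigma>0$ such that, for each initial profile of width at most $\sigma$ and modulus at most $\sigma$, some undisturbed solution with zero input has zero profile at time $\ell$.*

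We do not know whether (E) holds. Section 4.4 treats both possibilities, so the main theorems are unconditional.

**Proposition 2.** *Assume (E). There is $T>1$, depending only on $k_1,k_2,\delta$, such that for all $\theta\in(0,P]$ and $w_*>0$ one can find*

- *a width $w\in(0,w_*)$ and a profile $\pi^0:[0,w]\to[-P,\theta]$,*
- *numbers $\theta'\in(0,P]$ and $w'>0$, and a Borel map $\Psi:[-P,\theta']\to[-P,0]$,*

*with the following property. Let $w''\le w'$ and let $\pi:[w,w+w'']\to[-P,\theta']$ be measurable. Then there is a nonzero admissible solution on $[0,w+w'']\times[0,T]$, with zero input, whose profiles on the two subintervals are $(\pi^0,\Psi\circ\pi)$ at time $0$ and $(0,\pi)$ at time $T$.*

*Proof.* We use three consecutive strips. The first produces a dither. The second produces the positive input needed in Lemma 5. The third is $[w,w+w'']$.

*Step 1: the averaged equation.* Set
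$$\Delta=\frac{\delta}{2k_1+2\delta},\qquad S=\frac{\delta\Delta}\alpha,\qquad \ell=\frac{\delta S}{8K},\qquad T_1=1+\ell,\qquad T=T_1+S .$$
Let $m=1$ on $[0,1-\Delta)$ and $m=-1$ on $[1-\Delta,1]$, and consider
$$y'+k_1\operatorname{sgn}y\ni-k_1m+d. \tag{11}$$
If $d=0$, then $|y|$ is nonincreasing.

For $\nu\in[0,1]$, let $d_\nu$ equal $-\nu\delta$ before $1-\Delta$ and $\delta$ afterwards. Let $Y(\nu)$ be the value at time $1$ of the solution with $d=d_\nu$ and $y(0)=-\nu P$. Its slope is $-\nu\delta$ before $1-\Delta$. Afterwards the slope is $2k_1+\delta$ while $y<0$, and $\delta$ while $y>0$. Hence $Y$ is continuous, with
$$Y(0)=\alpha S,\qquad Y(1)=-P .$$

Take $\sigma$ from (E) for this $\ell$. Choose $\rho\in(0,\theta]$ with
$$(1+12K)\rho\le\min(\sigma,\delta S/8).$$
The total width of the three strips will be less than $\min(\rho,w_*)$.

*Step 2: the dither.* Apply Proposition 1 with $\rho$ in place of $\theta$, obtaining $s\le\rho$. There is a sign function $\varsigma$, equal to a constant $\varsigma_j$ on each interval $(js,(j+1)s]$, such that
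$$\Big|\int_0^\eta(k_2\varsigma-k_1m)\Big|\le\alpha s,\qquad 0\le\eta\le1. \tag{12}$$
Indeed, since $k_2>k_1$, it suffices to choose $\varsigma_j$ opposite to the sign of this integral at $js$.

Call a continuous function $g$ *good on* $[\eta_0,1]$ if $\{\eta\in[\eta_0,1]:\varsigma g\le0\}$ has measure less than $\rho$. This property is open in the uniform norm, because the sets $\{\varsigma g\le c\}$ decrease to $\{\varsigma g\le0\}$ as $c\downarrow0$.

Place adjacent blocks numbered $j=1/s-1,\dots,1,0$, in order of increasing $\xi$. On $[0,(j+1)s]$, block $j$ is the solution of Proposition 1 with sign $\varsigma_j$, delayed by $js$. Its output vanishes on $[0,js]$, which is exactly the zero input required by block $j-1$. On $[(j+1)s,1]$, continue block $j$ with $d=0$, using the output of block $j+1$ as input.

Choose the widths successively. Suppose the input of block $j$ is good on $[(j+1)s,1]$, a condition which is empty for the first block. Since $|p|\le P+K$, estimate (3) shows that every $v(\xi,\cdot)$ in the block is good on that interval, provided the block is thin enough. Its output is then good on $[js,1]$.

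These blocks form the first strip, and its output is good on $[0,1]$. We take the other two strips so thin that every $v(\xi,\cdot)$ in them is good on $[0,1]$.

Consider a line $\xi=\text{const}$ on which $v$ is good on $[\eta_0,1]$. There $|q|\le K\rho$. By (12), the primitive of $k_2\operatorname{sgn}v-k_1m$ starting at $\eta_0$ is bounded by $2\alpha s+2k_2\rho\le4K\rho$. For almost every such line, Lemma 2 gives
$$|p-y|\le12K\rho\quad\text{on }[\eta_0,1], \tag{13}$$
where $y$ solves (11) with the same disturbance and the same value at $\eta_0$.

In block $j$ we have $|p|\le\rho$ at time $(j+1)s$, and $d=0$ afterwards. Thus $|p(\cdot,1)|\le\sigma$ throughout the first strip. By (E), we can continue this strip so that it vanishes for $\eta\ge T_1$.

*Step 3: a positive input with an exact end.* Let $\omega$ be the small width of the second strip, and measure $\xi$ from its left edge. Give it zero initial profile, disturbance $d_0$ on $[0,1]$, and no disturbance on $[1,T_1]$. By (13),
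$$|p(\cdot,T_1)-\alpha S|\le12K\rho+K\ell\le\delta S/4 .$$

For $\xi,\tau\ge0$, define $h$ by $h=0$ on both axes and
$$h_{\xi\tau}=\begin{cases}\alpha,&\beta\tau>\alpha\xi,\\ \beta,&\beta\tau<\alpha\xi.\end{cases}$$
In the first region, $h_\tau=\alpha\xi$ and $h_\xi=\alpha\xi+\alpha(\tau-\alpha\xi/\beta)>h_\tau$. In the second, $h_\xi=\beta\tau$ and $h_\tau=\beta\tau+\beta(\xi-\beta\tau/\alpha)>h_\xi$. Hence $h(\xi,T-\eta)$ is an undisturbed solution.

For small $\omega$, the error $e(\xi)=p(\xi,T_1)-h_\xi(\xi,S)$ satisfies $|e|\le3\delta S/8$. On $[T_1,T]$, where the input is zero, define
$$p=h_\xi(\xi,T-\eta)+e(\xi)\big(1-2(\eta-T_1)/S\big)_+ .$$
On the first half of this interval, $F=-\alpha-2e/S$ and $p\ge\alpha S/4>|q|$, so the solution is admissible. On the second half it equals $h(\xi,T-\eta)$. Its final profile is zero, and its output $g$ satisfies
$$g(T)=0,\qquad g'\le-Q\ \text{ on }[T_1,T],\qquad Q:=\beta\omega .$$
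The first two strips are now fixed, and they define $w$ and $\pi^0$.

*Step 4: reaching the target.* Put $\tau_0=Q/(4K)$ and $\theta'=\delta\tau_0/8$. Since $\omega$ is small, $\tau_0\le S/2$ and $\theta'\le\min(P,Q/4)$. For a constant $c$, let $\Gamma(y,c)$ be the value at $T-\tau_0$ of the solution of
$$z'+k_1\operatorname{sgn}(z+g')\ni-k_2+c,\qquad z(T_1)=y .$$
The map $\Gamma$ is continuous by Lemma 2.

For $c=0$, one solution is $z=h_\xi(\omega,T-\eta)$. It starts in $[0,\alpha S]$ and ends at $\beta\tau_0$. Also $\Gamma(-P,0)\le-P$, since all solutions with $c=0$ decrease. Therefore, for each $u\in[-P,\theta']$, there is a least $\nu(u)\in[0,1]$ such that
$$\Gamma\big(Y(\nu(u)),0\big)=\min(u,0)+\beta\tau_0 .$$
The map $\nu$ is lower semicontinuous, hence Borel. Set $\Psi=-P\nu$.

Start the third strip from $\Psi\circ\pi$. Apply $d_{\nu(\pi(\xi))}$ on $[0,1]$ and no disturbance on $[1,T_1]$. As in Step 3,
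$$|p(\xi,T_1)-Y(\nu(\pi(\xi)))|\le\delta S/4 .$$

If $|\tilde y-y|\le\delta S/4$, then $\Gamma(\tilde y,-\delta)\le\Gamma(y,0)\le\Gamma(\tilde y,\delta)$. Indeed, by monotonicity of the sign, a gap in the wrong direction closes at rate at least $\delta$ and cannot reopen, and the available time is at least $S/2$. We can therefore choose a measurable $c(\xi)\in[-\delta,\delta]$, for instance the least possible one, with
$$\Gamma\big(p(\xi,T_1),c(\xi)\big)=\min(\pi(\xi),0)+\beta\tau_0 .$$

Apply $d=c(\xi)$ on $[T_1,T-\tau_0]$. There $g\ge Q\tau_0$, so (3) gives $v>0$ and $|q-g'|\le Kw'$ for small $w'$. By Lemma 2,
$$|p(\cdot,T-\tau_0)-\pi-\beta\tau_0|\le3Kw'+\theta'\le\delta\tau_0/4 .$$
Lemma 5 now brings the profile to $\pi$ at time $T$. None of the smallness conditions on $w'$ depends on $\pi$. ∎

### 4.4 A thin wave that never vanishes

**Proposition 3.** *For every $\sigma>0$ there are $w\le\sigma$ and an admissible solution on $[0,w]\times[0,\infty)$ with zero input, $|p(\cdot,0)|\le\sigma$ and unbounded support. Its disturbance vanishes outside a set of area at most $\sigma$.*

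*Proof.* *Suppose first that (E) holds.* Apply Proposition 2 repeatedly, indexing its objects by $n\ge0$. Start with $(\theta,w_*)=(P,1)$. At step $n+1$, use
$$\theta=\theta_n',\qquad w_*=\tfrac12\min(w_n,w_n').$$
Then $w_n\le2^{-n}$ and $\sum_{i>n}w_i\le w_n'$.

Place consecutive intervals $\Sigma_0,\Sigma_1,\dots$ of these widths in order of increasing $\xi$. At time $nT$, prescribe the following profile on $\Sigma_i$:
$$\begin{cases}0,&i<n,\\ \pi_n^0,&i=n,\\ \Psi_n\circ\cdots\circ\Psi_{i-1}\circ\pi_i^0,&i>n.\end{cases}$$
Proposition 2 joins each of these profiles to the next by a nonzero admissible solution. The glued solution has unbounded support, width at most $2$, and initial profile bounded by $P$. Its support has area at most $T\sum_n2^{1-n}=4T$. The scaling (4) finishes this case.

*Suppose now that (E) fails.* By (4), it fails for every $\ell$. For each $n\ge1$ there is thus a profile $\pi_n$, with $|\pi_n|\le\sigma$ and arbitrarily small width, for which no undisturbed solution with zero input has zero profile at time $n$.

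The same is true for all inputs with $\|g\|_{W^{1,\infty}(0,n)}\le\epsilon_n$, for some $\epsilon_n>0$ depending on $\pi_n$. Otherwise, item 2 of Lemma 1 would give a limit solution with zero input and zero profile at time $n$.

Choose these profiles successively, and place them on adjacent intervals $\Sigma_1,\Sigma_2,\dots$ in order of *decreasing* $\xi$. Take the widths so small that their sum is at most $\sigma$ and
$$\big(\sigma+K(n+1)\big)\sum_{i>n}|\Sigma_i|\le\epsilon_n\qquad\text{for all }n .$$
By Lemma 1, an undisturbed solution with this combined profile and zero input exists. By (3), the input of $\Sigma_n$ has norm at most $\epsilon_n$ in $W^{1,\infty}(0,n)$. The profile on $\Sigma_n$ is therefore nonzero at time $n$, for every $n$. ∎

### 4.5 Return to the Cauchy problem

On $\{t\ge0,\ \xi\le r/2\}$, consider
$$v^*=\beta\,\xi_+\,(-\eta)_+=\begin{cases}\frac\beta4(x^2-t^2),&x<-t,\\0,&x\ge-t.\end{cases}$$
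It has the initial state given by (6). Where it is positive and $t>0$, it satisfies $v^*_t<0$ and $F=-\beta$. Hence it is an undisturbed solution.

*Proof of Main Theorem 1.* Put $\xi_1=r/4$, $Q=\beta\xi_1$ and $\tau_0=Q/(4K)$, so that $\tau_0<\xi_1$. Apply Proposition 3 with $\sigma\le\min(P,r/4,\delta\tau_0/4)$, small enough for Lemma 5. Let $w$ and $\pi$ be the resulting width and initial profile.

On $[\xi_1,\xi_1+w]\times[-\tau_0,0]$, the function $v^*$ has input $-Q\eta$ and initial profile $\beta\tau_0$. Replace it there by the solution of Lemma 5 with final profile $\pi$. For $\eta\ge0$, the input $v^*(\xi_1,\eta)$ is zero, so we can continue in this strip with the solution of Proposition 3. Keeping $v^*$ elsewhere, we obtain an admissible solution on
$$\mathcal P=\{t\ge0,\ \xi\le\xi_1+w\}.$$
It vanishes for $x\ge t$ and is nonzero at arbitrarily large times. By (5), its state cannot vanish on any time slice of $\mathcal P$. It is therefore nonzero on $(t-r,t)$ for every $t$.

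It remains to define the solution outside $\mathcal P$. Let $v^0$ solve the linear wave equation on $I$ with initial state $(v_0,0)$ and source $F1_{\mathcal P}$. Apply Lemma 1 on the complement of $\mathcal P$ with $d=0$, using odd reflection if $L_-$ is finite. The set $\mathcal P$ contains the backward cone of each of its points, so the solution on $\mathcal P$ is unchanged.

The disturbance vanishes outside a set of area at most $\sigma(1+\tau_0)$, which is at most $\delta$ for small $\sigma$. ∎

*Proof of Main Theorem 2.* Take the datum (7) on $I=(-5r,L-5r)$, with $r$ so small that $5r\le\epsilon$ and $\|v_0\|_{H^2}\le\epsilon$. The solution constructed on $\mathcal P$ vanishes for $x\ge t$. It therefore satisfies the right Dirichlet condition for $t<L-5r$.

Restrict it to these times and to $x\in I$, and extend it by Lemma 1 as above. Its state is nonzero for every $t<L-5r$. A translation takes $I$ to $(0,L)$. ∎

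*Proof of Main Theorem 3.* Existence follows from Lemma 1. Let $v$ be any solution, and let $\mathcal C$ be a closed backward cone in $\{t\ge0,\ \xi\le r/2,\ \eta<0\}$. The function $v^*$ is positive on $\mathcal C$.

As long as $v$ is also positive in $\mathcal C$, both functions solve $u_{tt}-u_{xx}+k_1\operatorname{sgn}u_t\ni-k_2$. By monotonicity of the sign, the local energy of their difference is nonincreasing, so they coincide. By continuity, $v$ cannot have a first zero in $\mathcal C$. Hence $v=v^*$ for $\xi\le r/2$ and $\eta\le0$.

It follows that $v1_{\{\eta>0\}}$ is a solution on $\{\xi<r/2\}$ with zero initial state, so it vanishes by (5). Thus $v=v^*$ on $\{\xi<r/2\}$. For $0<t<r/2$, the derivative $v_x(t,\cdot)$ jumps by $\beta t/2$ at $x=-t$. Therefore $v(t)\notin H^2(I)$. ∎

## 5 Conclusions and future work

On the infinite string, the pointwise twisting controller does not give robust finite-time convergence for any gains $k_2>k_1>0$. On a finite string, it admits no robust settling-time bound that tends to zero with the data. On either domain, strong solutions may fail to exist.

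Two questions remain open. The first is whether undisturbed solutions with compactly supported Lipschitz data vanish in finite time. The proof of Proposition 3 shows that, on the line, this would require (E). The second is whether a small disturbance can keep a finite string moving forever, since our construction stops at the first reflection.
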